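\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks[4]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{\mathsf{T}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{Sharp Thresholds of Adversarial Sparse Outliers for Gaussian Polynomial Measurements of Every Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
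\maketitle

\begin{abstract}
We study recovery by $\ell_1$-minimization when each measurement is a polynomial of degree at most $k$ in a Gaussian sensing vector and an adversary replaces an $s$-fraction of the measurements. This setting includes linear decoding, phase retrieval and the recovery of symmetric tensors. We find the exact threshold for the class of all such polynomials, in every degree and dimension. It is $s_k^*=\PP(|g|>\xi_{k+2})$, where $g\sim\mathcal N(0,1)$ and $\xi_{j}$ is the largest zero of the monic polynomial of degree $j$ with least Gaussian $L^1$-norm. The proof reduces the problem to one variable by a localization lemma with Gaussian needles, and then solves the one-variable problem. We also prove that every Gaussian polynomial of degree at most $k$ satisfies $\|p\|_{L^q}\le(2q/r-1)^{k/2}\|p\|_{L^r}$ for all $0<r<q<\infty$, and that the base is optimal for every pair $(r,q)$. It follows that $s_k^*=e^{-(1+o(1))k}$, and that the factor $k$ in the Gaussian Carbery--Wright inequality can be replaced by the optimal $\sqrt k$.
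\end{abstract}

\section{Introduction}

Several basic recovery problems share one form. An unknown polynomial $f_0$ on $\R^n$ of degree at most $k$ lies in a known class $\mF$, and we observe
\begin{equation}\label{clean}
b_i=f_0(\pmb a_i),\quad i=1,\cdots,m,
\end{equation}
for given sensing vectors $\pmb a_i\in\R^n$. Decoding and compressed sensing correspond to $f_0(\pmb a)=\langle\pmb a,\pmb x_0\rangle$. Phase retrieval corresponds to $f_0(\pmb a)=\langle\pmb a,\pmb x_0\rangle^2$, and PhaseLift \cite{CSV} enlarges this class to all forms $\pmb a^\tp\pmb X\pmb a$ with $\pmb X\succeq0$. Higher degrees arise in tensor recovery, where $f_0(\pmb a)=\langle\pmb X_0,\pmb a^{\otimes k}\rangle$, and in polynomial regression.

Write $\mA(f)=(f(\pmb a_1),\dots,f(\pmb a_m))$. We take the $\pmb a_i$ to be independent standard Gaussian vectors and allow the data to be corrupted:
\begin{equation}\label{model}
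\pmb b=\mA(f_0)+\pmb\omega+\pmb z,\quad\|\pmb z\|_0\le sm.
\end{equation}
Here $\pmb\omega$ is dense noise. The support and the values of the outlier $\pmb z$ may depend on $\mA$, $f_0$ and $\pmb\omega$ in any way. The standard estimator is
\begin{equation}\label{l1}
\begin{array}{ll}
\text{minimize}&\quad\|\mA(f)-\pmb b\|_1\\
\text{subject to}&\quad f\in\mF.
\end{array}
\end{equation}
It is a linear program when $\mF$ is a linear space, and it is the Robust-PhaseLift model when $\mF$ is the cone of positive semidefinite forms.

The largest fraction $s$ that \eqref{l1} tolerates has been studied one model at a time. For linear measurements, E. Cand\`es and T. Tao \cite{CT} showed that it is positive, and C. Dwork, F. McSherry and K. Talwar \cite{DMT} found its value, about $0.239$. The same constant governs compressed sensing \cite{KP} and low-rank matrix recovery with Gaussian matrices \cite{XLL}. For Robust-PhaseLift, small constant fractions were obtained in \cite{Hand,LSC}. G. Huang, S. Li and H. Xu \cite{HLX} then studied the robust outlier bound condition (ROBC) through a balance function, which compares the largest $s$-fraction of a random variable with the rest. For products of two centered Gaussian variables they found the balance point $0.1185$. They proved recovery below this value when the outliers have a fixed support and random signs, and in \cite{HLX2} they showed that it is the threshold of the nonconvex program over rank-one forms.

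These calculations rest on an explicit density with at most one parameter. A general Gaussian polynomial has no such density, and its law depends on an unbounded number of parameters. The same balance problem was posed for subspaces of $L^1$ by Y. Benyamini, A. Kro\'o and A. Pinkus \cite{BKP}. For Gaussian polynomials, the standard estimate $\|p\|_{L^2}\le e^k\|p\|_{L^1}$ \cite{Janson,OD} shows that the balance point is at least $e^{-2k}/4$. This leads to the question of what the threshold is in degree $k$, and which polynomial is responsible for it.

We answer this question for all $k$ and $n$. The worst polynomial depends on one variable, the worst outliers lie in two symmetric tails, and the threshold is $s_k^*=\PP(|g|>\xi_{k+2})$. The constant of \cite{DMT} is the first term of this sequence. To find how fast the sequence decays, we prove a moment comparison for Gaussian polynomials whose exponential rate is optimal for all pairs of exponents. It also gives the optimal dependence on the degree in the Gaussian case of the anti-concentration inequality of A. Carbery and J. Wright \cite{CW}. To our knowledge, the formula for general $k$ and these two inequalities have not appeared before.

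The proofs have three ingredients. The first is a reduction to one variable. The localization lemma of L. Lov\'asz and M. Simonovits \cite{LS} replaces a Gaussian measure by log-concave measures on segments, and so it loses the Gaussian constants. We use a version whose needles are themselves Gaussian. It is a counterpart of the decomposition of Ising models into rank-one models by R. Eldan, F. Koehler and O. Zeitouni \cite{EKZ}, who run stochastic localization \cite{Eldan} in directions that preserve one integral. We replace their stochastic process by a short extremal argument in the spirit of \cite{FG}.

The second ingredient is the solution of the one-variable problem. It starts from the classical orthogonality conditions of $L^1$-approximation \cite{KN}. The reduction is then used a second time: the extremal polynomial must also be stable under perturbations in a new variable, and this determines the shape of the outlier set. The third ingredient gives the moment comparison. We scale the drift in the Bou\'e--Dupuis formula \cite{BD}, whose use for Gaussian inequalities goes back to \cite{Borell,Lehec}, and treat the scale as a complex variable. The problem then becomes one of weighted potential theory on the line, as in \cite{MS}.

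We use the following notation. The letters $g$ and $\pmb a$ denote standard Gaussian elements of $\R$ and $\R^n$. The law, density and distribution function of $g$ are $\mu$, $\phi$ and $\Phi$. The space of real polynomials of degree at most $k$ on $\R^n$ is $\mP_k^n$, and $\mP_k=\mP_k^1$. We put $\|p\|_{L^r}=(\E|p(\pmb a)|^r)^{1/r}$ for $r>0$, and $\PP(\Omega)=\PP(\pmb a\in\Omega)$ for Borel sets $\Omega\subset\R^n$. For $\mS\subset[m]=\{1,\dots,m\}$, the vector $\mA_\mS(f)$ agrees with $\mA(f)$ on $\mS$ and vanishes elsewhere.

Section \ref{main} states the main results. Section \ref{robc} reduces the balance function to one variable and establishes the ROBC. Section \ref{extremal} identifies the extremal polynomial. Section \ref{proofs} proves the recovery guarantee and the moment comparison, and Section \ref{counter} constructs the outliers that defeat \eqref{l1} above the threshold. Auxiliary results are collected in Appendix \ref{app}.

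\section{Main Results}\label{main}

Let $W_j$ be the monic polynomial of degree $j$ that minimizes $\E|W_j(g)|$. It is unique, and its zeros are real, simple and symmetric about the origin (Lemma \ref{cheb}). Let $\xi_j$ be its largest zero. For $k\ge1$ we define
\begin{equation}\label{def}
s_k^*=\PP(|g|>\xi_{k+2}),\qquad p_k(x)=\frac{W_{k+2}(x)}{x^2-\xi_{k+2}^2}\in\mP_k .
\end{equation}
The first values are listed below. Here $\xi=\xi_{k+2}$, $u$ is the other positive zero of $W_{k+2}$, and the equations are the orthogonality conditions of Lemma \ref{cheb}.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|l|c|c}
$k$&equations&$\xi$&$s_k^*$\\\hline
$1$&$e^{-\xi^2/2}=\frac12$&$1.177$&$0.2390$\\
$2$&$\Phi(\xi)-\Phi(u)=\frac14,\quad u\phi(u)=\xi\phi(\xi)$&$1.595$&$0.1108$\\
$3$&$e^{-u^2/2}-e^{-\xi^2/2}=\frac12,\quad u^2\phi(u)=\xi^2\phi(\xi)$&$1.959$&$0.0502$
\end{tabular}
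\end{center}

Our first theorem is a sharp Remez-type inequality in Gauss space.

\begin{theorem}\label{thm1}
Let $k,n\ge1$. For every $p\in\mP_k^n$ and every $\Omega\subset\R^n$ with $\PP(\Omega)\le s_k^*$,
\[
\E\big[|p(\pmb a)|\one_\Omega(\pmb a)\big]\le\tfrac12\,\E|p(\pmb a)|.
\]
Equality holds for $p(\pmb a)=p_k(\langle\pmb a,\pmb e_1\rangle)$ and $\Omega=\{|\langle\pmb a,\pmb e_1\rangle|>\xi_{k+2}\}$. Hence $s_k^*$ cannot be increased in any dimension.
\end{theorem}

The next two theorems show that $s_k^*$ is the threshold of \eqref{l1}.

\begin{theorem}\label{thm2}
Let $\mF\subset\mP_k^n$ span a space of dimension $N\ge1$. Let $0<\gamma\le s_k^*/4$, $0<\delta\le0.1$ and $s\le s_k^*-2\gamma$. Suppose that $m\ge C_k\gamma^{-2}N\ln^{k+1}(1/\delta)$, where $C_k$ depends only on $k$. Then with probability at least $1-\delta$, for all $f_0\in\mF$ and all $\pmb\omega,\pmb z$ in \eqref{model}, every solution $\widehat f$ of \eqref{l1} obeys
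\[
\big\|\widehat f-f_0\big\|_{L^1}\le\frac2\gamma\cdot\frac{\|\pmb\omega\|_1}{m}.
\]
In particular, $\widehat f=f_0$ when $\pmb\omega=\pmb0$.
\end{theorem}

\begin{theorem}\label{thm3}
Let $s>s_k^*$ and $\pmb\omega=\pmb0$. Let $\mF$ be either $\mP_k^n$ with $n\ge1$, or the space of homogeneous polynomials of degree $k$ with $n\ge n_0(k,s)$. With probability at least $1-C(k,s)/m$, there is an outlier $\pmb z$ with $\|\pmb z\|_0\le sm$ such that, whichever $f_0\in\mF$ generates the data, $f_0$ does not solve \eqref{l1}.
\end{theorem}

\begin{remark}
Theorem \ref{thm2} applies to every model of degree $k$, convex or not, and puts no condition on the signs or the support of $\pmb z$. A particular class $\mF$ may tolerate more outliers or need fewer measurements, as the rank-one class in \cite{HLX2} does. Theorem \ref{thm3} shows that $s_k^*$ is exact for polynomial regression in every dimension, and for symmetric tensors as $n\to\infty$.
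\end{remark}

The decay of $s_k^*$ is governed by the following inequality.

\begin{theorem}\label{thm4}
For all $0<r<q<\infty$ and all $p\in\mP_k^n$,
\begin{equation}\label{moment}
\|p\|_{L^q}\le\Big(\frac{2q}{r}-1\Big)^{k/2}\|p\|_{L^r}.
\end{equation}
The best constant $K_k(r,q)$ in this comparison does not depend on $n$, and
\[
\lim_{k\to\infty}K_k(r,q)^{1/k}=\sqrt{2q/r-1}.
\]
\end{theorem}

\begin{corollary}\label{cor}
There is a numerical constant $C$ with the following properties.
\begin{itemize}
\item[(a)] The thresholds satisfy $e^{-k-Ck^{1/3}}\le s_k^*\le e^{-k+o(k)}$.
\item[(b)] For every nonzero $p\in\mP_k^n$ and every $\epsilon>0$,
\[
\PP\big(|p(\pmb a)|\le\epsilon\|p\|_{L^2}\big)\le C\sqrt k\,\epsilon^{1/k}.
\]
For $p(x)=x^k$ the left side is at least $C^{-1}\min(1,\sqrt k\,\epsilon^{1/k})$.
\end{itemize}
\end{corollary}

\begin{remark}
For $r=2$, \eqref{moment} is the classical consequence of hypercontractivity \cite{Janson,OD}. The case of an even integer $r$ follows by applying that result to $p^{r/2}$. For $(r,q)=(1,2)$, the best earlier base known to us is $2.69076$, which A. Eskenazis and P. Ivanisvili \cite{EI} proved on the discrete cube and which passes to Gauss space. Theorem \ref{thm4} shows that the true Gaussian base is $\sqrt3$. Part (b) of the corollary was proved in \cite{CW} with $k$ in place of $\sqrt k$, for all log-concave measures.
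\end{remark}

\section{Robust Outlier Bound Condition}\label{robc}

We use the condition of \cite{HLX}, normalized by the $L^1$-norm.

\begin{definition}
The operator $\mA$ satisfies the $s$-ROBC on $T\subset\mP_k^n$ with constant $C(s)>0$ if, for all $p\in T$,
\[
\frac1m\min_{|\mS|\le sm}\Big[\|\mA_{\mS^c}(p)\|_1-\|\mA_\mS(p)\|_1\Big]\ge C(s)\|p\|_{L^1}.
\]
\end{definition}

\subsection{Polynomials of Normal Random Variables}

For $p\in\mP_k^n$, let $p^\downarrow$ be the nonincreasing function on $(0,1)$ with the same distribution as $|p(\pmb a)|$. It is positive unless $p=0$. The balance function of $p$ is
\[
H(p,s)=\|p\|_{L^1}-2\int_0^sp^\downarrow(t)\,dt,\quad0\le s\le1 .
\]
For $0<s<1$ and $\lambda=p^\downarrow(s)$, it can be written as
\begin{equation}\label{level}
H(p,s)=\E\big[|p|-2(|p|-\lambda)_+\big]-2\lambda s .
\end{equation}
Every measurable $\chi:\R^n\to[0,1]$ satisfies $\chi|p|\le(|p|-\lambda)_++\lambda\chi$. Therefore
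\begin{equation}\label{bath}
H(p,s)=\min\big\{\E[(1-2\chi)|p|]:\ 0\le\chi\le1,\ \E\chi\le s\big\}.
\end{equation}
If $p$ is not constant, then $|p(\pmb a)|$ has no atoms, and the only minimizer up to null sets is the indicator of $\{|p|>\lambda\}$.

\begin{definition}
The minimum balance function of degree $k$ is
\[
\mH_k(s)=\min\big\{H(p,s):\ p\in\mP_k,\ \|p\|_{L^1}=1\big\}.
\]
\end{definition}

This minimum involves polynomials of one variable only. Part (c) below says that additional variables do not lower it.

\begin{proposition}\label{prop}
The minimum is attained, and the following statements hold.
\begin{itemize}
\item[(a)] $\mH_k$ is continuous and strictly decreasing, with a unique zero $\bar s_k\in(0,\frac12)$.
\item[(b)] $\mH_k(s)\ge\bar s_k-s$ for $0\le s\le\bar s_k$.
\item[(c)] $H(p,s)\ge\mH_k(s)\|p\|_{L^1}$ for all $n\ge1$, $p\in\mP_k^n$ and $s\in[0,1]$.
\end{itemize}
\end{proposition}

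Parts (a) and (b) are elementary and are proved in Appendix \ref{appprop}. Part (c) is proved next. In Section \ref{extremal} we show that $\bar s_k=s_k^*$.

\subsection{Reduction to One Variable}

\begin{lemma}[Gaussian needles]\label{needle}
Let $F,G:\R^n\to\R$ be continuous functions of polynomial growth with $\E F(\pmb a)>0$ and $\E G(\pmb a)>0$. Then there are $\pmb u,\pmb v\in\R^n$ such that
\[
\E F(\pmb u+g\pmb v)>0\quad\text{and}\quad\E G(\pmb u+g\pmb v)>0 .
\]
\end{lemma}

\begin{proof}
We maximize a penalized functional over Gaussian measures, and then show that the maximizer lives on a line.

{\bf Step 1: An extremal Gaussian measure.}
For $\pmb u\in\R^n$ and $0\preceq\pmb\Sigma\preceq\pmb I$, write $\Psi_F(\pmb u,\pmb\Sigma)=\E F(\pmb u+\pmb\Sigma^{1/2}\pmb a)$. This is a continuous function of $(\pmb u,\pmb\Sigma)$. Choose $d\ge4$ larger than the order of growth of $G$. Then choose $\eta>0$ so small that $G_\eta(\pmb x)=G(\pmb x)-\eta\|\pmb x\|_2^d$ satisfies $\E G_\eta(\pmb a)>\eta n$. Put $c=\E F(\pmb a)$ and $D=\sup G_\eta\in(0,\infty)$, and consider
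\[
\Theta(\pmb u,\pmb\Sigma)=\Psi_{G_\eta}(\pmb u,\pmb\Sigma)-\eta\Tr\pmb\Sigma-\frac{D}{c^2}\big(\Psi_F(\pmb u,\pmb\Sigma)-c\big)^2 .
\]
We have $G_\eta(\pmb x)\le D'-\|\pmb x\|_2^2$ for some $D'$, so $\Theta\le D'-\|\pmb u\|_2^2$. Hence $\Theta$ attains its maximum at some point $(\pmb u,\pmb\Sigma)$. The maximum is positive because $\Theta(\pmb0,\pmb I)>0$. At this point we therefore have $\Psi_G\ge\Psi_{G_\eta}>0$ and $(\Psi_F-c)^2<c^2$. The latter gives $\Psi_F>0$.

{\bf Step 2: The covariance has rank at most one.}
Suppose that the range $L$ of $\pmb\Sigma$ has dimension at least two. Consider Gaussian measures with mean in $\pmb u+L$ and covariance of range $L$. They have smooth densities on $\pmb u+L$, so $\Psi_F$ and $\Psi_{G_\eta}$ are smooth functions of their parameters. For $\pmb e\in L$, both functions satisfy the heat equation
\[
\frac{d^2}{dt^2}\Psi(\pmb u+t\pmb e,\pmb\Sigma)\Big|_{t=0}=2\,\frac{d}{dt}\Psi(\pmb u,\pmb\Sigma+t\pmb e\pmb e^\tp)\Big|_{t=0}.
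\]
Since $\dim L\ge2$, we can choose a unit vector $\pmb e\in L$ with $\frac{d}{dt}\Psi_F(\pmb u+t\pmb e,\pmb\Sigma)|_{t=0}=0$. The curve
\[
t\longmapsto(\pmb u+t\pmb e,\ \pmb\Sigma-t^2\pmb e\pmb e^\tp)
\]
is admissible for small $|t|$. By the heat equation, $\Psi_F$ and $\Psi_{G_\eta}$ have zero second derivative along this curve at $t=0$. The first derivative of $\Psi_F$ also vanishes there. Only the trace term remains, so the second derivative of $\Theta$ equals $2\eta>0$. This is impossible at a maximum. Hence $\pmb\Sigma=\pmb v\pmb v^\tp$ for some $\pmb v$, which may be zero.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}(c)]
The cases $s=0,1$ are trivial. Let $0<s<1$, and suppose that $H(p,s)<\mH_k(s)\|p\|_{L^1}$. Take a minimizer in \eqref{bath}, multiply it by a number slightly less than one, and approximate it in $L^2$. This gives a continuous $\chi:\R^n\to[0,1]$ for which
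\[
F=s-\chi\quad\text{and}\quad G=\big(\mH_k(s)-1+2\chi\big)|p|
\]
have positive expectations. Take $\pmb u,\pmb v$ from Lemma \ref{needle}, and put $\tilde p(x)=p(\pmb u+x\pmb v)$ and $\tilde\chi(x)=\chi(\pmb u+x\pmb v)$. Then $\tilde p\in\mP_k$ and $\E\tilde\chi(g)<s$, so \eqref{bath} gives
\[
H(\tilde p,s)\le\E[(1-2\tilde\chi)|\tilde p|]<\mH_k(s)\|\tilde p\|_{L^1}.
\]
This contradicts the definition of $\mH_k$.
\end{proof}

Write $B(p,\Omega)=\E[|p|(\one_{\Omega^c}-\one_\Omega)]$. By Proposition \ref{prop} and \eqref{bath}, every nonzero $p\in\mP_k^n$ satisfies
\begin{equation}\label{key}
B(p,\Omega)\ge0\ \text{ if }\PP(\Omega)\le\bar s_k,\qquad B(p,\Omega)>0\ \text{ if }\PP(\Omega)<\bar s_k .
\end{equation}

\subsection{The $s$-ROBC Constant}

We now pass from expectations to samples. The proof uses Theorem \ref{thm4}, whose proof does not depend on this subsection.

\begin{theorem}\label{thm5}
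Let $T\subset\mP_k^n$ be a subspace of dimension $N\ge1$, and let $0<\gamma\le\bar s_k/4$ and $0<\delta\le0.1$. If $m\ge C_k\gamma^{-2}N\ln^{k+1}(1/\delta)$, then with probability at least $1-\delta$ the operator $\mA$ satisfies the $(\bar s_k-2\gamma)$-ROBC on $T$ with constant $\gamma$.
\end{theorem}

\begin{proof}
{\bf Step 1: Concentration.}
Let $V$ be the span of $T$ and the constants, with an $L^2$-orthonormal basis $f_1,\dots,f_{N'}$, where $N'\le2N$. Set
\[
\Delta=\sup_{f\in V,\ \|f\|_{L^2}\le1}\Big|\frac1m\|\mA(f)\|_1-\|f\|_{L^1}\Big|,\qquad Z_j=\frac1m\sum_{i=1}^m\varepsilon_if_j(\pmb a_i),
\]
where the $\varepsilon_i$ are independent random signs. Let $q=\ln(1/\delta)\ge2$. Symmetrization and contraction \cite[Lemma 6.3 and Theorem 4.12]{LT} cost a factor $2$ each. Together with Minkowski's inequality they give
\[
\|\Delta\|_{L^q}\le4\Big\|\Big(\sum_jZ_j^2\Big)^{1/2}\Big\|_{L^q}\le4\Big(\sum_j\|Z_j\|_{L^q}^2\Big)^{1/2}.
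\]
Khintchine's inequality, Minkowski's inequality and \eqref{moment} yield
\[
\|Z_j\|_{L^q}\le\sqrt{q/m}\,\|f_j\|_{L^q}\le q^{(k+1)/2}/\sqrt m .
\]
By Markov's inequality, $\Delta\le4e\,q^{(k+1)/2}\sqrt{2N/m}$ with probability at least $1-\delta$.

{\bf Step 2: Truncation.}
Let $s=\bar s_k-2\gamma$, and let $p\in T$ have $\|p\|_{L^1}=1$. Put $\lambda=p^\downarrow(s)\le1/s\le2/\bar s_k$ and
\[
\kappa(y)=|y|-2(|y|-\lambda)_+=|y|+2\lambda-|y-\lambda|-|y+\lambda| .
\]
We have $|y|\ge\kappa(y)$ and $-|y|\ge\kappa(y)-2\lambda$. Apply the definition of $\Delta$ to $p$ and $p\pm\lambda$, and use \eqref{level}. For every $|\mS|\le sm$ we obtain
\[
\frac{\|\mA_{\mS^c}(p)\|_1-\|\mA_\mS(p)\|_1}{m}\ge\frac1m\sum_{i=1}^m\kappa(p(\pmb a_i))-2\lambda s\ge H(p,s)-\Delta\big(3\|p\|_{L^2}+2\lambda\big).
\]
Here $H(p,s)\ge2\gamma$ by Proposition \ref{prop}, and $\|p\|_{L^2}\le3^{k/2}$ by \eqref{moment}. If $C_k$ is large enough, the right side is at least $\gamma$ on the event of Step 1.
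\end{proof}

\section{The Extremal Polynomial}\label{extremal}

\begin{theorem}\label{thm6}
For every $k\ge1$ we have $\bar s_k=s_k^*$. Every $p\in\mP_k$ with $H(p,\bar s_k)=0$ is a multiple of $p_k$.
\end{theorem}

The proof occupies this section. Fix a nonzero $p\in\mP_k$ with $H(p,\bar s_k)=0$. It is not constant, because $\bar s_k<\frac12$. With $\lambda=p^\downarrow(\bar s_k)>0$ and $\Omega=\{|p|>\lambda\}\subset\R$, we have $\mu(\Omega)=\bar s_k$ and $B(p,\Omega)=0$. We first derive the optimality conditions. We then show that $\Omega$ consists of two tails, and finally that the tails are symmetric.

\subsection{Optimality Conditions}

{\bf Part 1: Orthogonality.}
Let $\sigma=\sgn(p)(\one_{\Omega^c}-\one_\Omega)$. By \eqref{key}, for each $h\in\mP_k$ the function $\tau\mapsto B(p+\tau h,\Omega)$ has a minimum at $\tau=0$. It is differentiable there by dominated convergence, so
\begin{equation}\label{orth}
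\int\sigma h\,d\mu=0\quad\text{for all }h\in\mP_k .
\end{equation}

{\bf Part 2: The zeros of $p$ are real and simple.}
Let $\tilde p$ be the product of the factors $x-z$ over the points $z$ where $p$ changes sign. Suppose that $\deg\tilde p\le k-2$. Choose $y\in\Omega$ and put $h=(x-y)^2\tilde p$. Then \eqref{orth} says that $B(h,\Omega)=0$. Since $H(h,\bar s_k)\ge0$, the indicator of $\Omega$ is a minimizer in \eqref{bath} for $h$. Thus $\Omega$ agrees almost everywhere with $\{|h|>\lambda'\}$ for some $\lambda'>0$. This fails in a neighborhood of $y$. Hence $\deg\tilde p\ge k-1$. The quotient $p/\tilde p$ has degree at most one and no sign change, so it is constant.

It follows that $(\ln|p|)''<0$ away from the zeros of $p$. So $\Omega$ consists of two unbounded intervals and at most one interval between each pair of consecutive zeros, and $p'\ne0$ at its endpoints. We call the zeros of $p$ and the endpoints of $\Omega$ the \emph{nodes}. They are the points where $\sigma$ changes sign. Define
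\[
\Lambda(f)=\sum_{x\text{ a node}}\sigma(x+)f(x)\phi(x),
\]
where $\sigma(x+)$ is the limit from the right. For a polynomial $h$, integration by parts gives
\begin{equation}\label{stein}
\int\sigma\,(xh-h')\,d\mu=-\int\sigma\,(h\phi)'\,dx=2\Lambda(h).
\end{equation}
By \eqref{orth}, the functional $\Lambda$ vanishes on $\mP_{k-1}$.

{\bf Part 3: The second variation.}
We claim that every polynomial $h$ with $\deg h<\deg p$ satisfies
\begin{equation}\label{second}
\Lambda\Big(\frac{h^2}{p'}\Big)=\sum_{p(z)=0}\frac{h(z)^2\phi(z)}{|p'(z)|}-\sum_{y\in\partial\Omega}\frac{h(y)^2\phi(y)}{|p'(y)|}\ge0 .
\end{equation}
The equality holds because $\sigma(z+)=\sgn p'(z)$ at a zero and $\sigma(y+)=-\sgn p'(y)$ at an endpoint.

To prove the inequality, fix a small $\tau_0>0$. For $|\tau|\le\tau_0$, let $\Omega_\tau$ be obtained from $\Omega$ by moving each endpoint $y$ to the point $y(\tau)$ given by
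\[
\Phi(y(\tau))=\Phi(y)-\tau\phi(y)h(y)/p'(y).
\]
Then $\mu(\Omega_\tau)=\bar s_k+c\tau$ for a constant $c$, and $y(\tau)=y-\tau h(y)/p'(y)+O(\tau^2)$.

We compare $B(p+\tau h,\Omega_\tau)$ with $\int\sigma\,(p+\tau h)\,d\mu=0$. The integrands differ only on short intervals next to the nodes. A zero $z$ moves by $-\tau h(z)/p'(z)+O(\tau^2)$. On the interval it crosses, the difference of the integrands is $2|p+\tau h|$, which contributes $\tau^2h(z)^2\phi(z)/|p'(z)|+O(|\tau|^3)$.

Between $y$ and $y(\tau)$, the difference is $-2|p+\tau h|$ if the interval is added to $\Omega$, and $2|p+\tau h|$ if it is removed. Up to an error $O(\tau^2)$, the function $|p+\tau h|-\lambda$ is linear there, vanishes at $y(\tau)$, and is positive in the first case and negative in the second. The contribution is therefore $-2\lambda$ times the change of measure, minus $\tau^2h(y)^2\phi(y)/|p'(y)|$, up to $O(|\tau|^3)$. Summing over the nodes gives
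\begin{equation}\label{expand}
B(p+\tau h,\Omega_\tau)=-2\lambda c\tau+\Lambda(h^2/p')\,\tau^2+O(|\tau|^3).
\end{equation}
For $|\tau|>\tau_0$ put $\Omega_\tau=\Omega$. The left side of \eqref{expand} grows at most linearly, so \eqref{expand} holds on all of $\R$ with a uniform constant.

We now add a variable. For $t>0$, the polynomial $p(x)+tx'h(x)$ in $(x,x')$ belongs to $\mP_k^2$. The set $\{(x,x'):x\in\Omega_{tx'}\}$ has Gaussian measure exactly $\bar s_k$, because $\mu(\Omega_\tau)-\bar s_k$ is odd in $\tau$. Applying \eqref{key} with $n=2$, we get
\[
0\le\E\,B(p+tgh,\Omega_{tg})=\Lambda(h^2/p')\,t^2+O(t^3).
\]
Letting $t\to0$ proves \eqref{second}.

\subsection{The Outlier Set Consists of Two Tails}

Let $I$ be a component of $\Omega$ at the least distance from the origin.

{\bf Part 1: $I$ is unbounded.}
Suppose that $I$ is bounded. Then $|p|$ has a maximum at some $\zeta\in I$. We have $p'(\zeta)=0$ and $p''(\zeta)/p(\zeta)=(\ln|p|)''(\zeta)<0$. Take the polynomial $h=p'/(x-\zeta)$. Modulo $\mP_{k-1}$,
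\[
\frac{h^2}{p'}=\frac{p'}{(x-\zeta)^2}\equiv\frac{p''(\zeta)}{x-\zeta}\equiv\frac{p''(\zeta)}{p(\zeta)}\cdot\frac{p}{x-\zeta}.
\]
Since $\Lambda$ vanishes on $\mP_{k-1}$, it follows that
\begin{equation}\label{alt}
\Lambda\Big(\frac{h^2}{p'}\Big)=\lambda\,\frac{p''(\zeta)}{p(\zeta)}\sum_{y\in\partial\Omega}\frac{\eta_y\,\phi(y)}{y-\zeta},
\end{equation}
where $\eta_y=1$ at the right endpoint of a component and $\eta_y=-1$ at a left endpoint.

List the endpoints on one side of $\zeta$ in order of their distance from $\zeta$. The corresponding terms alternate in sign, and the first is positive. By the choice of $I$, the numbers $|y|$ are nondecreasing along the list. Hence the terms strictly decrease in absolute value, and their sum is positive. This holds on both sides of $\zeta$. So \eqref{alt} is negative, contrary to \eqref{second}.

{\bf Part 2: There are no bounded components.}
After replacing $p(x)$ by $p(-x)$ if necessary, we have $I=(-\infty,y_0)$. Here $y_0<0$, because $\mu(\Omega)<\frac12$. The next component starts at a point $y_1\ge|y_0|$, so
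\[
\mu\big((y_1,\infty)\big)\le\mu(I)<\bar s_k .
\]
Suppose that $p$ has at most $k-1$ zeros in $(y_0,y_1)$. Let $h\in\mP_k$ be the product of $x-y_0$ and the factors $x-z$ over these zeros. Then $\sigma h$ has constant sign on $(-\infty,y_1)$, and \eqref{orth} gives
\[
\int_{-\infty}^{y_1}|h|\,d\mu=\Big|\int_{y_1}^\infty\sigma h\,d\mu\Big|\le\int_{y_1}^\infty|h|\,d\mu .
\]
This says that $B(h,(y_1,\infty))\le0$, contrary to \eqref{key}. Therefore $p$ has $k$ zeros in $(y_0,y_1)$, and $\Omega=\R\setminus[y_0,y_1]$.

\subsection{Symmetry of the Tails}

For any points $x_0<x_1<\dots<x_{k+1}$, put $w(x)=\prod_{j=0}^{k+1}(x-x_j)$ and
\[
M_i=\int x^i\sgn w\,d\mu,\qquad R=\sum_{j=1}^k\ln\frac{x_{k+1}-x_j}{x_j-x_0}.
\]
Lagrange interpolation gives
\begin{equation}\label{lagr}
\sum_{j=0}^{k+1}\frac{x_j^i}{w'(x_j)}=\begin{cases}0,&0\le i\le k,\\1,&i=k+1.\end{cases}
\end{equation}
Take the points to be our $k+2$ nodes. Then $\sigma=\pm\sgn w$, so $M_0=\dots=M_k=0$. Also $R=0$, because $|p(x_0)|=|p(x_{k+1})|=\lambda$.

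It suffices to show that $M_{k+1}=0$. Indeed, Lemma \ref{cheb} then gives $w=W_{k+2}$. Hence $\Omega=\{|x|>\xi_{k+2}\}$ and $p$ is a multiple of $p_k$, which is Theorem \ref{thm6}.

Suppose that $M_{k+1}\ne0$. Reflection changes its sign, so we may assume that $M_{k+1}=2t_0>0$. We move the nodes to the zeros of $W_{k+2}$ and show that $R$ increases on the way.

{\bf Part 1: A flow of the nodes.}
Starting from our nodes at $t=0$, solve
\[
\dot x_j=\frac1{\ell_j},\qquad\ell_j=\phi(x_j)|w'(x_j)|,\quad0\le j\le k+1 .
\]
Since $\partial M_i/\partial x_j=-2\sgn(w'(x_j))\,x_j^i\phi(x_j)$, identity \eqref{lagr} shows that along the flow
\begin{equation}\label{flow}
M_0=\dots=M_k=0,\qquad M_{k+1}=2(t_0-t).
\end{equation}

The solution exists on $[0,t_0]$. To see this, suppose that its maximal interval is $[0,t_1)$ with $t_1\le t_0$. The nodes are increasing in $t$, so as $t\to t_1$ two of them collide or one tends to $+\infty$. Then $\sgn w$ converges almost everywhere to $\pm\sgn\tilde w$ for a monic $\tilde w$ of degree at most $k+1$. Thus $|\int\tilde w\sgn w\,d\mu|$ tends to $\|\tilde w\|_{L^1}>0$. By \eqref{flow}, $\tilde w$ has degree $k+1$ and $\|\tilde w\|_{L^1}=2(t_0-t_1)$. But at $t=0$ the same integral equals $2t_0>\|\tilde w\|_{L^1}$, which is impossible.

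At time $t_0$ we have $w=W_{k+2}$, by \eqref{flow} and Lemma \ref{cheb}. Its zeros are symmetric, so $R(t_0)=0$.

{\bf Part 2: Monotonicity of $R$.}
The integration by parts in \eqref{stein}, applied to $\sgn w$, gives
\[
\sum_{j=0}^{k+1}\frac{\ell_j\,x_j^i}{w'(x_j)}=\frac12\big(M_{i+1}-iM_{i-1}\big)=\begin{cases}0,&0\le i\le k-1,\\t_0-t,&i=k.\end{cases}
\]
The first $k$ equations are linearly independent, so their solutions form a plane in $\R^{k+2}$. By \eqref{lagr}, this plane is spanned by the vectors $(1)_j$ and $(x_j)_j$. Hence $\ell_j=\alpha+\beta x_j$ for all $j$, and the last equation gives $\beta=t_0-t$. Consequently
\[
\frac{\dot x_i-\dot x_j}{x_i-x_j}=-\frac{\beta}{\ell_i\ell_j}\quad(i\ne j),
\]
and for $0\le t<t_0$,
\[
\dot R=\beta\Big(\frac1{\ell_0}-\frac1{\ell_{k+1}}\Big)\sum_{j=1}^k\frac1{\ell_j}=\frac{\beta^2(x_{k+1}-x_0)}{\ell_0\,\ell_{k+1}}\sum_{j=1}^k\frac1{\ell_j}>0 .
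\]
This contradicts $R(0)=R(t_0)=0$ and completes the proof of Theorem \ref{thm6}.\qed

\section{Proof of Main Results}\label{proofs}

\subsection{Proof of Theorem \ref{thm1} and Theorem \ref{thm2}}

\begin{proof}[Proof of Theorem \ref{thm1}]
The inequality is \eqref{key} combined with Theorem \ref{thm6}. For the case of equality, Lemma \ref{cheb} gives
\begin{equation}\label{equal}
\E\big[|p_k(g)|\sgn(|g|-\xi_{k+2})\big]=\E\big[p_k(g)\sgn W_{k+2}(g)\big]=0 .
\end{equation}
Adding any set of positive measure to this $\Omega$ violates the inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Apply Theorem \ref{thm5} to the span $T$ of $\mF$, recalling that $\bar s_k=s_k^*$. Let $h=\widehat f-f_0\in T$, and let $\mS$ be the support of $\pmb z$. By optimality and the triangle inequality,
\[
\|\pmb\omega+\pmb z\|_1\ge\|\mA(h)-\pmb\omega-\pmb z\|_1\ge\|\pmb\omega+\pmb z\|_1-\|\mA_\mS(h)\|_1+\|\mA_{\mS^c}(h)\|_1-2\|\pmb\omega\|_1 .
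\]
The ROBC now gives $\gamma\|h\|_{L^1}\le2\|\pmb\omega\|_1/m$.
\end{proof}

\subsection{Proof of Theorem \ref{thm4}}

\begin{proof}
Put $\rho=\sqrt{2q/r-1}>1$ and $c=(\rho+\rho^{-1})/2$. Then
\begin{equation}\label{rho}
\frac{1+\rho^{-2}}{2c^2}=\frac2{1+\rho^2}=\frac rq .
\end{equation}

{\bf Step 1: An estimate on a line.}
Let $\nu$ be the law of $\tau=c^{-1}\cos\theta$, where $e^{i\theta}$ is distributed according to the Poisson kernel of the unit disc at the point $\rho^{-1}$. The mean of $\cos2\theta$ is $\rho^{-2}$, so \eqref{rho} gives $\int\tau^2d\nu=r/q$. For $P\in\mP_k$, the function $z^kP\big((z+z^{-1})/(2c)\big)$ is a polynomial in $z$, so the logarithm of its modulus is subharmonic. Evaluating it at $z=\rho^{-1}$ gives
\begin{equation}\label{sub}
\ln|P(1)|\le k\ln\rho+\int\ln|P(\tau)|\,d\nu(\tau).
\end{equation}

{\bf Step 2: Scaling the drift.}
Fix $\eta>0$ and let $F=\ln\max(|p|,\eta)$. Apply \eqref{sub} to $P(\tau)=p(\pmb x+\tau\pmb y)$. Since $\rho>1$, we obtain
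\begin{equation}\label{sub2}
F(\pmb x+\pmb y)\le k\ln\rho+\int F(\pmb x+\tau\pmb y)\,d\nu(\tau)\quad\text{for all }\pmb x,\pmb y\in\R^n .
\end{equation}
Let $\pmb B_t$ be a Brownian motion and $\pmb u_t$ a drift as in Lemma \ref{bd}. Write $\pmb U=\int_0^1\pmb u_t\,dt$ and $J=\frac12\E\int_0^1\|\pmb u_t\|_2^2\,dt$. For every real $\tau$, including negative ones, $\tau\pmb u_t$ is also a drift. We apply Lemma \ref{bd} to $r\min(F,M)$ and let $M\to\infty$. By monotone convergence,
\[
\E F(\pmb B_1+\tau\pmb U)\le\ln\|e^F\|_{L^r}+\frac{\tau^2J}{r}.
\]
Integrating against $\nu$ and using \eqref{sub2}, we find
\[
\E F(\pmb B_1+\pmb U)-\frac Jq\le k\ln\rho+\ln\|e^F\|_{L^r}.
\]
By Lemma \ref{bd} applied to $q\min(F,M)$, the supremum of the left side over all drifts is at least $\ln\|e^{\min(F,M)}\|_{L^q}$. Letting $M\to\infty$ and then $\eta\to0$ proves \eqref{moment}.

{\bf Step 3: Independence of the dimension.}
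Suppose that $p\in\mP_k^n$ has $\|p\|_{L^q}>K\|p\|_{L^r}$. Scale it so that $\|p\|_{L^r}<1$ and $\|p\|_{L^q}>K$. Lemma \ref{needle}, applied to $1-|p|^r$ and $|p|^q-K^q$, gives a polynomial in $\mP_k$ with the same two properties. So the best constant on $\R^n$ equals the best constant on $\R$.

{\bf Step 4: Sharpness.}
Let $\psi_k$ and $L$ be as in Lemma \ref{herm}, and take $p(x)=\psi_k(\beta x)$ with $0<\beta<\sqrt{2/r}$. Then $\|p\|_{L^r}^r\le\E e^{r\beta^2g^2/4}$, which is finite and independent of $k$. Put $\theta=\ln\rho$, so that $\cosh\theta=c$. Integrating $|p|^q\phi$ over the interval of length one that starts at $2c\sqrt k/\beta$, we get
\[
\liminf_{k\to\infty}\frac1k\ln K_k(r,q)\ge L(\theta)-\frac{2c^2}{q\beta^2}=\ln\rho+\frac{1+\rho^{-2}}2-\frac{2c^2}{q\beta^2}.
\]
By \eqref{rho}, the right side tends to $\ln\rho$ as $\beta^2\to2/r$.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}

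\begin{proof}
(a) Let $0<t<1$ and $q=1/(1-t)$. Apply H\"older's inequality and \eqref{moment} to the extremal pair in Theorem \ref{thm1}. This gives $\frac12\le(s_k^*)^t\big(\frac{1+t}{1-t}\big)^{k/2}$. For $t\le\frac12$ we conclude that
\[
\ln\frac1{s_k^*}\le\frac{\ln2}{t}+\frac k{2t}\ln\frac{1+t}{1-t}\le\frac{\ln2}t+k+kt^2 .
\]
The choice $t=k^{-1/3}/2$ proves the lower bound.

For the upper bound, fix $0<\epsilon<1$. Put $j=\lceil\epsilon k\rceil$, $l=k-j$, $A=\sqrt{2l}$ and $p(x)=x^j\psi_l(\sqrt2x)$. Lemma \ref{herm} gives $\int_{-A}^A|p|\,d\mu\le2A^{j+1}$. Since
\[
\cosh^2\theta-L(\theta)=\tfrac12\sinh2\theta-\theta=O(\theta^3),
\]
we can fix $\theta>0$ with $\epsilon\ln\cosh\theta>\frac12\sinh2\theta-\theta$. By Lemma \ref{herm} again,
\[
\int_{A\cosh\theta}^{A\cosh\theta+1}|p|\,d\mu\ge A^j\exp\Big(j\ln\cosh\theta-l\big(\tfrac12\sinh2\theta-\theta\big)-o(k)\Big).
\]
This exceeds $2A^{j+1}$ for large $k$. So the set $\{|x|>A\}$ carries more than half of $\|p\|_{L^1}$, and Theorem \ref{thm1} gives $s_k^*\le\PP(|g|>A)\le e^{-l}$. Since $\epsilon$ is arbitrary, the upper bound follows.

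(b) Inequality \eqref{moment} with $r=1/k$ and $q=2$ reads
\[
\|p\|_{L^2}^{1/k}\le\sqrt{4k-1}\;\E|p(\pmb a)|^{1/k}.
\]
Insert this into Lemma \ref{cw} with $t=\epsilon\|p\|_{L^2}$. For $p(x)=x^k$ we have $\|p\|_{L^2}^2=(2k-1)!!\ge(k/e)^k$, so the probability in question is at least $\PP(|g|\le\sqrt{k/e}\,\epsilon^{1/k})$.
\end{proof}

\section{Counterexample}\label{counter}

As in \cite{DMT,HLX}, the adversary makes part of the data consistent with a second signal.

\begin{proof}[Proof of Theorem \ref{thm3}]
Choose $0<\xi'<\xi_{k+2}$ with $\PP(|g|>\xi')<s$. By \eqref{equal},
\[
c_0:=\E\big[|p_k(g)|\sgn(|g|-\xi')\big]>0 .
\]
If $\mF=\mP_k^n$, let $h(\pmb a)=p_k(\langle\pmb a,\pmb e_1\rangle)$. In the homogeneous case, use the symmetry of the zeros to write $p_k(x)=\sum_j\alpha_jx^{k-2j}$, and let
\[
h(\pmb a)=\sum_j\alpha_j\langle\pmb a,\pmb e_1\rangle^{k-2j}\Big(\frac{\|\pmb a\|_2^2}{n}\Big)^j .
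\]
Its $L^2$-distance from $p_k(\langle\pmb a,\pmb e_1\rangle)$ tends to zero as $n\to\infty$. In both cases $h\in\mF$. If $n_0$ is large enough, the variable $|h(\pmb a)|\sgn(|\langle\pmb a,\pmb e_1\rangle|-\xi')$ has mean at least $c_0/2$ and variance bounded in terms of $k$.

Let $\mS=\{i:|\langle\pmb a_i,\pmb e_1\rangle|>\xi'\}$. By Chebyshev's inequality, with probability at least $1-C(k,s)/m$,
\[
|\mS|\le sm\quad\text{and}\quad\|\mA_{\mS^c}(h)\|_1<\|\mA_\mS(h)\|_1 .
\]
Take $\pmb z=-\mA_\mS(h)$. The objective of \eqref{l1} equals $\|\mA_\mS(h)\|_1$ at $f_0$ and $\|\mA_{\mS^c}(h)\|_1$ at $f_0-h$. Hence $f_0$ is not a minimizer.
\end{proof}

\begin{remark}
For $k=2$ we have $p_2(x)=x^2-u^2$ with $u\approx0.509$. This polynomial is a product of two Gaussian variables that are not centered, so it lies outside the family examined in \cite{HLX}. If $f_0(\pmb a)=\langle\pmb a,\pmb e_1\rangle^2$, the homogeneous competitor $f_0-h$ corresponds to the matrix $u^2\pmb I/n$, which is feasible for Robust-PhaseLift. Thus in high dimension the value $0.1185$ does not extend to arbitrary outliers, contrary to the conjecture in \cite{HLX}.
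\end{remark}

\appendix
\section{Auxiliary Lemmas and Propositions}\label{app}

\subsection{Auxiliary Lemmas}

The first lemma is classical; see \cite{KN}. We include its short proof.

\begin{lemma}\label{cheb}
There is a unique monic polynomial $W_j$ of degree $j$ with least $L^1$-norm. It is the only monic polynomial $w$ of degree $j$ such that $\int h\sgn w\,d\mu=0$ for all $h\in\mP_{j-1}$. Its zeros are real, simple and symmetric about the origin.
\end{lemma}

\begin{proof}
A minimizer exists by compactness, and differentiation shows that it has the stated orthogonality. Conversely, let $w$ have this property. Then $w$ has $j$ sign changes, since otherwise some nonzero $h\in\mP_{j-1}$ would have the sign of $w$. Every monic $W$ of degree $j$ satisfies
\[
\|W\|_{L^1}\ge\int W\sgn w\,d\mu=\|w\|_{L^1}.
\]
Equality forces $W$ to vanish at the $j$ sign changes of $w$, so that $W=w$. Finally, uniqueness gives $W_j(-x)=(-1)^jW_j(x)$.
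\end{proof}

The next three results are quoted from the literature.

\begin{lemma}[\cite{BD}]\label{bd}
Let $\pmb B_t$ be a standard Brownian motion in $\R^n$, and let $F:\R^n\to\R$ be bounded and Borel measurable. Then
\[
\ln\E e^{F(\pmb B_1)}=\sup_{\pmb u}\E\Big[F\Big(\pmb B_1+\int_0^1\pmb u_t\,dt\Big)-\frac12\int_0^1\|\pmb u_t\|_2^2\,dt\Big].
\]
The supremum runs over all drifts, that is, progressively measurable processes with $\E\int_0^1\|\pmb u_t\|_2^2\,dt<\infty$.
\end{lemma}

\begin{lemma}[\cite{Indritz}; {\cite[Theorem 8.22.9]{Szego}}]\label{herm}
Let $\psi_k$ be the Hermite polynomials that are orthonormal for $\mu$ and have positive leading coefficients. Then $|\psi_k(x)|\le e^{x^2/4}$ for all $x\in\R$. Moreover, uniformly for $\theta$ in compact subsets of $(0,\infty)$,
\[
\lim_{k\to\infty}\frac1k\ln\psi_k\big(2\sqrt k\cosh\theta\big)=L(\theta):=\theta+\frac{1+e^{-2\theta}}2 .
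\]
\end{lemma}

\begin{lemma}[{\cite[Theorem 8]{CW}}]\label{cw}
There is a numerical constant $C$ such that, for all $p\in\mP_k^n$ and $t>0$,
\[
\E|p(\pmb a)|^{1/k}\cdot\PP(|p(\pmb a)|\le t)\le Ct^{1/k}.
\]
\end{lemma}

\subsection{Proof of Proposition \ref{prop}(a) and (b)}\label{appprop}

\begin{proof}
(a) For $\|p\|_{L^1}=1$, the function $H(p,\cdot)$ is continuous and convex, and it decreases strictly from $1$ to $-1$. By \eqref{bath}, $|H(p,s)-H(\tilde p,s)|\le\|p-\tilde p\|_{L^1}$. Since the unit sphere of $\mP_k$ is compact, the minimum defining $\mH_k$ is attained, and $\mH_k$ is continuous and strictly decreasing. We have $\mH_k(0)=1$. For $p(x)=x$ the function $p^\downarrow$ is strictly decreasing, so $\mH_k(\frac12)<0$.

(b) Let $p\in\mP_k$ have $\|p\|_{L^1}=1$, and let $s\le\bar s_k$. Convexity gives
\[
0\le H(p,\bar s_k)\le\frac{1-\bar s_k}{1-s}H(p,s)-\frac{\bar s_k-s}{1-s}.
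\]
Hence $H(p,s)\ge(\bar s_k-s)/(1-\bar s_k)\ge\bar s_k-s$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BKP} Y. Benyamini, A. Kro\'o and A. Pinkus. $L^1$-approximation and finding solutions with small support. \emph{Constr. Approx.}, 36:399--431, 2012.
\bibitem{Borell} C. Borell. Diffusion equations and geometric inequalities. \emph{Potential Anal.}, 12:49--71, 2000.
\bibitem{BD} M. Bou\'e and P. Dupuis. A variational representation for certain functionals of Brownian motion. \emph{Ann. Probab.}, 26:1641--1659, 1998.
\bibitem{CSV} E. Cand\`es, T. Strohmer and V. Voroninski. PhaseLift: exact and stable signal recovery from magnitude measurements via convex programming. \emph{Comm. Pure Appl. Math.}, 66:1241--1274, 2013.
\bibitem{CT} E. Cand\`es and T. Tao. Decoding by linear programming. \emph{IEEE Trans. Inform. Theory}, 51:4203--4215, 2005.
\bibitem{CW} A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.}, 8:233--248, 2001.
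\bibitem{DMT} C. Dwork, F. McSherry and K. Talwar. The price of privacy and the limits of LP decoding. In \emph{Proc. 39th ACM STOC}, pages 85--94, 2007.
\bibitem{Eldan} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.}, 23:532--569, 2013.
\bibitem{EKZ} R. Eldan, F. Koehler and O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. \emph{Probab. Theory Related Fields}, 182:1035--1051, 2022.
\bibitem{EI} A. Eskenazis and P. Ivanisvili. Polynomial inequalities on the Hamming cube. \emph{Probab. Theory Related Fields}, 178:235--287, 2020.
\bibitem{FG} M. Fradelizi and O. Gu\'edon. The extreme points of subsets of $s$-concave probabilities and a geometric localization theorem. \emph{Discrete Comput. Geom.}, 31:327--335, 2004.
\bibitem{Hand} P. Hand. PhaseLift is robust to a constant fraction of arbitrary errors. \emph{Appl. Comput. Harmon. Anal.}, 42:550--562, 2017.
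\bibitem{HLX} G. Huang, S. Li and H. Xu. Robust outlier bound condition to phase retrieval with adversarial sparse outliers. arXiv:2311.13219, 2023.
\bibitem{HLX2} G. Huang, S. Li and H. Xu. Adversarial phase retrieval via nonlinear least absolute deviation. arXiv:2312.06190, 2023.
\bibitem{Indritz} J. Indritz. An inequality for Hermite polynomials. \emph{Proc. Amer. Math. Soc.}, 12:981--983, 1961.
\bibitem{Janson} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{KP} S. Karmalkar and E. Price. Compressed sensing with adversarial sparse noise via L1 regression. In \emph{2nd Symposium on Simplicity in Algorithms}, 2019.
\bibitem{KN} M. G. Krein and A. A. Nudel'man. \emph{The Markov Moment Problem and Extremal Problems}. American Mathematical Society, 1977.
\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{Lehec} J. Lehec. Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 49:885--899, 2013.
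\bibitem{LSC} Y. Li, Y. Sun and Y. Chi. Low-rank positive semidefinite matrix recovery from corrupted rank-one measurements. \emph{IEEE Trans. Signal Process.}, 65:397--408, 2017.
\bibitem{LS} L. Lov\'asz and M. Simonovits. Random walks in a convex body and an improved volume algorithm. \emph{Random Structures Algorithms}, 4:359--412, 1993.
\bibitem{MS} H. N. Mhaskar and E. B. Saff. Extremal problems for polynomials with exponential weights. \emph{Trans. Amer. Math. Soc.}, 285:203--234, 1984.
\bibitem{OD} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{Szego} G. Szeg\H{o}. \emph{Orthogonal Polynomials}. American Mathematical Society, fourth edition, 1975.
\bibitem{XLL} H. Xu, S. Li and J. Lin. Low rank matrix recovery with adversarial sparse noise. \emph{Inverse Problems}, 38:035001, 2022.
\end{thebibliography}

\end{document}
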